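# A Short Proof of Asymptotic Normality for Hybrid Quantile Regression in GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid estimator of Zheng, Zhu, Li and Xiao fits the conditional quantiles of a GARCH process by a linear quantile regression whose regressors and weights come from a preliminary quasi-likelihood fit. This paper gives a short proof of its asymptotic normality, for all model orders and with no additional moment condition. The proof works with the score of the quantile regression and uses the positivity of the GARCH recursion. The discontinuous part of the score is squeezed between its values at points of a fixed lattice, so that convergence at each fixed point suffices. The required volatility bounds follow from one application of Jensen's inequality. The distribution function of the transformed innovation need only have a positive derivative at the quantile of interest.

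## 1 Introduction

Conditional quantiles of asset returns underlie risk measures such as the Value-at-Risk. Their dynamics are commonly described by the GARCH$(p,q)$ model (Engle, 1982; Bollerslev, 1986),
$$
x_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\alpha_0+\sum_{i=1}^q\alpha_ix_{t-i}^2+\sum_{j=1}^p\beta_jh_{t-j},\tag{1.1}
$$
where the $\eta_t$ are i.i.d. with mean zero and unit variance. Because of the square root, quantile regression (Koenker and Bassett, 1978) for this model is a non-convex problem. Zheng, Zhu, Li and Xiao (2016), hereafter ZZLX, observed that the conditional quantiles of $x_t^2\operatorname{sgn}(x_t)$ are linear in
$$
z_t=(1,x_{t-1}^2,\dots,x_{t-q}^2,h_{t-1},\dots,h_{t-p})'.
$$
They estimated $h_t$ by the Gaussian quasi-maximum likelihood estimator (QMLE), ran a weighted linear quantile regression on the estimated $z_t$, and proved that the resulting hybrid estimator is asymptotically normal.

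The difficulty in this theorem is that the QMLE, which depends on the whole sample, enters every regressor and every weight of a non-smooth criterion. ZZLX expand the criterion by the identity of Knight (1998) and split it into eight sums. They control these by moment bounds for three derivatives of the volatility, uniform over pairs of parameters, and by a stochastic equicontinuity argument. A limit theorem for minimizers of convex processes then gives the result. Wang, Zhu, Li and Li (2022) extended the theorem to asymmetric power GARCH models of first order. Related general results use empirical process methods: Noh and Lee (2016) treat a one-step estimator for location-scale time series, and Bhattacharya (2020) treats generated regressors for i.i.d. data.

The aim of this paper is to prove the theorem of ZZLX by an elementary argument. It rests on two properties of the model:

- (a) the weighted regressors $z_t/h_t$ are bounded by a constant, and so are their estimates;
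- (b) the volatility is a power series in the parameters with nonnegative coefficients.

By (a), the first $\log^2n$ observations can be dropped from the score, and the effect of the initial values goes with them. By (b), a single random variable dominates the whole Taylor expansion of the volatility. Property (b) also makes the gradient of the volatility nonnegative, so that the linearized indicators in the score are monotone in the estimation errors of *both* steps. This monotonicity replaces equicontinuity. The score then splits into three sums, each treated in a few lines.

Most of the individual devices are classical. Linearizing a monotone score goes back at least to Bickel (1975) and Jurečková (1977), and Koenker and Zhao (1996) took this route for linear ARCH models. Rounding an estimator to a lattice is Le Cam's discretization; see Kreiss (1987). Monotonicity of the volatility in its parameters was used for GARCH residuals by Berkes and Horváth (2003) and Beutner, Heinemann and Smeekes (2024), and expansions of the volatility that are uniform in $t$ appear in Kulperger and Yu (2005). Our Jensen bound is a compact form of the idea, found in Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004), that a fractional moment of $x_t$ yields high moments of volatility ratios. The last step uses a familiar convexity device, in which a minimizer is shrunk toward its proposed approximation (Hjort and Pollard, 1993; van de Geer, 2002). The contribution here is to combine these into a short, direct proof.

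Section 2 recalls the estimator and states the theorem, and Section 3 presents the expansion of the score from which it follows. Section 4 concludes, and the appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $\mathbf 1$ for a vector of ones, and $\to_d$ for convergence in distribution. Inequalities between vectors or matrices hold entrywise.

## 2 The Hybrid Conditional Quantile Estimator

Let $\{x_t\}$ be the strictly stationary and ergodic solution of (1.1), so that $\eta_t$ is independent of $\mathcal F_{t-1}=\sigma(x_{t-1},x_{t-2},\dots)$. The parameter $\theta=(\alpha_0,\dots,\alpha_q,\beta_1,\dots,\beta_p)'$ has true value $\theta_0=(\alpha_{00},\dots,\alpha_{0q},\beta_{01},\dots,\beta_{0p})'$ and ranges over
$$
\Theta=\{\theta\in[\underline w,\overline w]^{p+q+1}:\beta_1+\dots+\beta_p\le\rho_0\},
$$
where $0<\underline w<\overline w$ and $p\underline w<\rho_0<1$. Let $h_t(\theta)$ be the stationary solution of
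$$
h_t(\theta)=\alpha_0+\sum_{i=1}^q\alpha_ix_{t-i}^2+\sum_{j=1}^p\beta_jh_{t-j}(\theta),\tag{2.1}
$$
so that $h_t=h_t(\theta_0)$. Its feasible version $\widetilde h_t(\theta)$ follows the same recursion for $t\ge1$, with every presample value of $x_t^2$ and $h_t$ replaced by $\lambda_n=n^{-1}\sum_{t=1}^nx_t^2$.

Put $T(x)=x^2\operatorname{sgn}(x)$, $\varepsilon_t=T(\eta_t)$ and $y_t=T(x_t)=h_t\varepsilon_t$. Fix $\tau\in(0,1)$, let $Q_{\tau,\eta}$ be the $\tau$th quantile of $\eta_t$, and put $b_\tau=T(Q_{\tau,\eta})$. The $\tau$th conditional quantile of $y_t$ is then $\theta_{\tau0}'z_t$, where $\theta_{\tau0}=b_\tau\theta_0$. With $\psi_\tau(x)=\tau-I(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$, ZZLX estimate $\theta_{\tau0}$ in two steps.

- *Step E1.* Compute the QMLE
$$
\widetilde\theta_n=\operatorname*{argmin}_{\theta\in\Theta}\sum_{t=1}^n\{x_t^2/\widetilde h_t(\theta)+\log\widetilde h_t(\theta)\}.
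$$
- *Step E2.* Set $\widetilde h_t=\widetilde h_t(\widetilde\theta_n)$ and $\widetilde z_t=(1,x_{t-1}^2,\dots,x_{t-q}^2,\widetilde h_{t-1},\dots,\widetilde h_{t-p})'$, with the same presample values, and compute
$$
\widehat\theta_{\tau n}=\operatorname*{argmin}_{\theta_\tau\in\mathbb R^{p+q+1}}\sum_{t=1}^n\widetilde h_t^{-1}\rho_\tau(y_t-\theta_\tau'\widetilde z_t).\tag{2.2}
$$

Any measurable choice of minimizers is allowed. The conditional quantile of $x_t$ is estimated by $T^{-1}(\widehat\theta_{\tau n}'\widetilde z_t)$.

**Assumption 1.** (i) $\theta_0$ is an interior point of $\Theta$; (ii) $\eta_t^2$ is non-degenerate and has mean one; (iii) $\sum_{i=1}^q\alpha_{0i}x^i$ and $1-\sum_{j=1}^p\beta_{0j}x^j$ share no root; (iv) $E\eta_t^4<\infty$.

**Assumption 2.** The function $F(x)=P(\varepsilon_t<x)$ has a derivative $f(b_\tau)>0$ at $b_\tau$.

Assumption 1 is that of ZZLX. Assumption 2 is weaker than theirs, which asks for a positive density $f$ with a bounded derivative and is used in their proof as a Lipschitz condition on $f$.

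Define
$$
Z_t=\frac{z_t}{h_t},\qquad d_t=\frac1{h_t}\frac{\partial h_t(\theta_0)}{\partial\theta},\qquad g_t=\frac1{h_t}\sum_{j=1}^p\beta_{0j}\frac{\partial h_{t-j}(\theta_0)}{\partial\theta}.
$$
Keeping the symbols of ZZLX, let
$$
\Omega_2=E(Z_tZ_t'),\qquad H_2=E(Z_td_t'),\qquad \Gamma_2=E(Z_tg_t'),\qquad J=E(d_td_t'),
$$
and let $\kappa_1=E[\eta_t^2I(\eta_t<Q_{\tau,\eta})]-\tau$ and $\kappa_2=E\eta_t^4-1$. The following is their Theorem 1.

**Theorem 1.** *If Assumptions 1 and 2 hold, then $\sqrt n(\widehat\theta_{\tau n}-\theta_{\tau0})\to_dN(0,\Sigma_1)$, where*
$$
\Sigma_1=\Omega_2^{-1}\left[\frac{\tau-\tau^2}{f^2(b_\tau)}\Omega_2+\frac{\kappa_1b_\tau}{f(b_\tau)}\big(\Gamma_2J^{-1}H_2'+H_2J^{-1}\Gamma_2'\big)+\kappa_2b_\tau^2\Gamma_2J^{-1}\Gamma_2'\right]\Omega_2^{-1}.
$$

Besides the ergodic theorem and the martingale central limit theorem, the proof quotes two results. ZZLX use both as well, and neither concerns quantile regression. First, by Berkes, Horváth and Kokoszka (2003, Lemma 2.3), strict stationarity implies that
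$$
E|x_t|^{2s}<\infty\quad\text{for some }s\in(0,1).\tag{2.3}
$$
Second, by Francq and Zakoïan (2004, Theorem 2.2 and its proof), Assumption 1 implies that $J$ is positive definite and that
$$
\sqrt n(\widetilde\theta_n-\theta_0)=\frac{J^{-1}}{\sqrt n}\sum_{t=1}^n(\eta_t^2-1)d_t+o_p(1).\tag{2.4}
$$
Francq and Zakoïan use initial values that do not depend on $n$, whereas $\lambda_n$ diverges if $Ex_t^2=\infty$. ZZLX take (2.4) to be unaffected by this, and we confirm it at the end of the appendix.

## 3 A Linear Expansion of the Quantile Score

Let $\widetilde Z_t=\widetilde z_t/\widetilde h_t$. The volatility recursions say that $\theta_0'Z_t=\widetilde\theta_n'\widetilde Z_t=1$. Every parameter is at least $\underline w$, so for all $t\ge1$,
$$
0\le Z_t\le\underline w^{-1}\mathbf 1\qquad\text{and}\qquad0\le\widetilde Z_t\le\underline w^{-1}\mathbf 1.\tag{3.1}
$$
This is property (a). Define the score of (2.2) and its infeasible counterpart by
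$$
S_n(u)=\frac1{\sqrt n}\sum_{t=1}^n\widetilde Z_t\,\psi_\tau\{y_t-(\theta_{\tau0}+n^{-1/2}u)'\widetilde z_t\},\qquad T_n=\frac1{\sqrt n}\sum_{t=1}^nZ_t\,\psi_\tau(\varepsilon_t-b_\tau).
$$
The next result uses nothing about the first step except its rate.

**Theorem 2.** *Let Assumptions 1(i) and 2 hold, and let $\widetilde\theta_n$ be any $\Theta$-valued estimator with $v_n=\sqrt n(\widetilde\theta_n-\theta_0)=O_p(1)$. Then, for every random sequence $u_n=O_p(1)$,*
$$
S_n(u_n)=T_n-f(b_\tau)(\Omega_2u_n+b_\tau\Gamma_2v_n)+o_p(1).
$$

To pass from the score to the estimator, put $\widehat u_n=\sqrt n(\widehat\theta_{\tau n}-\theta_{\tau0})$. For all real $x$ and $y$ we have $\rho_\tau(y)\ge\rho_\tau(x)+\psi_\tau(x)(y-x)$. Applying this to each term of (2.2), and using the minimality of $\widehat\theta_{\tau n}$, gives
$$
(\widehat u_n-u)'S_n(u)\ge0\quad\text{for every }u.\tag{3.2}
$$
One random choice of $u$ in (3.2) yields the Bahadur representation, with no separate proof of consistency or tightness.

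**Corollary 1.** *If the conditions of Theorem 2 hold and $\Omega_2$ is positive definite, then*
$$
\sqrt n(\widehat\theta_{\tau n}-\theta_{\tau0})=\Omega_2^{-1}\{T_n/f(b_\tau)-b_\tau\Gamma_2v_n\}+o_p(1).
$$

Theorem 1 follows on substituting (2.4) for $v_n$.

## 4 Conclusion and Discussion

The asymptotic normality of the hybrid estimator follows from a first-order expansion of the volatility, a mean and variance calculation at a fixed point, and monotonicity. The argument requires no derivative of the innovation density. Since Corollary 1 does not use $E\eta_t^4<\infty$, it also applies when the QMLE is replaced by a more robust root-$n$ consistent estimator of $\theta_0$.

The weights $\widetilde h_t^{-1}$ are essential for (3.1), so the proof does not cover the unweighted estimator of ZZLX. Their bootstrap and diagnostic results are also not treated here.

## Appendix: Technical Details

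Lemmas A.1 and A.2 linearize the volatility, and Lemma A.3 handles the indicators. We then prove Theorem 2, Corollary 1 and Theorem 1, in that order. The lemmas assume the conditions of Theorem 2.

The letter $C$ denotes constants that may change from line to line. We abbreviate $b=b_\tau$, $f=f(b_\tau)$, $e_t=\varepsilon_t-b$ and $\psi_t=\psi_\tau(e_t)$, and set
$$
m=\lceil\log^2n\rceil,\qquad r=\rho_0^{1/(p+1)},\qquad I_t(x)=I(e_t<x)-I(e_t<0).
$$
Since $F$ is bounded and is differentiable at $b$, we have $F(b)=\tau$ and
$$
|F(b+x)-\tau|\le C|x|\quad\text{for all }x.\tag{A.1}
$$
In particular, $E(\psi_t\mid\mathcal F_{t-1})=0$. By (2.3) and the subadditivity of $x\mapsto x^s$, we also have $E\lambda_n^s\le Cn$, so that $\lambda_n=O_p(n^{1/s})$.

**Lemma A.1.** *There are a constant $c>0$ and a stationary sequence $\{K_t\}$ with $EK_t^4<\infty$ such that $0\le d_t\le c^{-1}K_t\mathbf 1$ and*
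$$
|h_t(\theta_0+\delta)/h_t-1-d_t'\delta|\le c^{-2}K_t\|\delta\|^2\quad\text{whenever }\|\delta\|\le c.
$$

*Proof.* Iterating (2.1), with $B$ the backshift operator, gives
$$
h_t(\theta)=\sum_{k=0}^\infty P_{tk}(\theta),\qquad P_{tk}(\theta)=\Big(\sum_{j=1}^p\beta_jB^j\Big)^k\Big(\alpha_0+\sum_{i=1}^q\alpha_ix_{t-i}^2\Big).\tag{A.2}
$$
Each $P_{tk}$ is a homogeneous polynomial of degree $k+1$ with nonnegative coefficients. On $\Theta$ it is at most $C\rho_0^k(1+\sum_{i=1}^{q+pk}x_{t-i}^2)$. Hence, by (2.3) and subadditivity, $M_t=\sup_\Theta h_t(\theta)$ satisfies $EM_t^s\le C\sum_k(k+1)\rho_0^{ks}<\infty$.

Choose $\gamma>1$ with $\gamma^{4/s}\theta_0\in\Theta$, and put $K_t=h_t(\gamma\theta_0)/h_t$. The weights $\pi_{tk}=P_{tk}(\theta_0)/h_t$ sum to one, so Jensen's inequality gives
$$
K_t^{4/s}=\Big(\sum_k\pi_{tk}\gamma^{k+1}\Big)^{4/s}\le\sum_k\pi_{tk}\gamma^{4(k+1)/s}=\frac{h_t(\gamma^{4/s}\theta_0)}{h_t}\le\frac{M_t}{\underline w}.
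$$
Thus $EK_t^4<\infty$.

Let $c=(\gamma-1)\underline w$, so that $\theta_0+c\mathbf 1\le\gamma\theta_0$. By (A.2), $h_t(\theta_0+\delta)/h_t=1+d_t'\delta+\cdots$ is a power series in $\delta$ with nonnegative coefficients, and its value at $\delta=c\mathbf 1$ is at most $K_t$. This gives the bounds on $d_t$. For $\|\delta\|\le c$, each monomial of degree at least two is bounded in modulus by $(\|\delta\|/c)^2$ times its value at $c\mathbf 1$. Summing over these monomials bounds the remainder. ∎

Let $D_t$ be the square matrix whose first $q+1$ rows are zero and whose $(q+1+j)$th row is $(h_{t-j}/h_t)d_{t-j}'$, for $1\le j\le p$. Then $g_t=D_t'\theta_0\ge0$, and $E\|D_t\|^4<\infty$ by (3.1) and Lemma A.1. Since $EY^4<\infty$ implies $nP(|Y|>\epsilon n^{1/4})\to0$ for each $\epsilon>0$, a union bound gives
$$
\max_{1\le t\le n}(K_t+\|d_t\|+\|D_t\|)=o_p(n^{1/4}).\tag{A.3}
$$

**Lemma A.2.** *Uniformly in $m<t\le n$,*
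$$
\widetilde z_t/h_t=Z_t+n^{-1/2}D_tv_n+o_p(n^{-1/2}),\tag{A.4}
$$
$$
\widetilde Z_t=Z_t+n^{-1/2}(D_t-Z_td_t')v_n+o_p(n^{-1/2}).\tag{A.5}
$$

*Proof.* Let $\Delta_t=\sup_\Theta|\widetilde h_t(\theta)-h_t(\theta)|$. The finitely many $\Delta_t$ with $1-p\le t\le q$ are $O_p(1+\lambda_n)$. For $t>q$, subtracting the two recursions gives $\Delta_t\le\rho_0\max_{1\le j\le p}\Delta_{t-j}$. Therefore
$$
\sup_{t>m-p}\Delta_t=O_p(n^{1/s}r^m)=o_p(n^{-1}).
$$
Together with $h_t\ge\underline w$, Lemma A.1 and (A.3), this shows that, uniformly in $m-p<t\le n$,
$$
\widetilde h_t/h_t=1+n^{-1/2}d_t'v_n+o_p(n^{-1/2}).\tag{A.6}
$$

For $t>q$, the first $q+1$ entries of $\widetilde z_t$ and $z_t$ agree. The remaining entries of (A.4) follow on multiplying (A.6) at time $t-j$ by the bounded ratio $h_{t-j}/h_t$. Finally, divide (A.4) by (A.6). Both linear terms are uniformly $o_p(n^{-1/4})$ by (A.3), so their squares and products are $o_p(n^{-1/2})$, and (A.5) follows. ∎

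Put $X_t=(Z_t',g_t')'$ and $A=fE(Z_tX_t')=f\cdot(\Omega_2,\Gamma_2)$. The vector $X_t$ is nonnegative, integrable and $\mathcal F_{t-1}$-measurable. Also, $\mathbf 1'X_t\ge1/\overline w$, because $\theta_0'Z_t=1$.

**Lemma A.3.** *Let $a_n=O_p(1)$, and let $\xi_{nt}$ satisfy $\max_{m<t\le n}|\sqrt n\,\xi_{nt}-X_t'a_n|=o_p(1)$. Both $a_n$ and $\xi_{nt}$ may depend on the whole sample. Then*
$$
\frac1{\sqrt n}\sum_{t=m+1}^nZ_tI_t(\xi_{nt})=Aa_n+o_p(1).
$$

*Proof.* For a nonrandom vector $a$, let
$$
G_n(a)=\frac1{\sqrt n}\sum_{t=m+1}^nZ_tI_t(n^{-1/2}X_t'a),\qquad\mu_{nt}=F(b+n^{-1/2}X_t'a)-\tau.
$$
Given $\mathcal F_{t-1}$, the variable $I_t(n^{-1/2}X_t'a)$ has mean $\mu_{nt}$ and second moment $|\mu_{nt}|$. By the orthogonality of martingale differences, (3.1) and (A.1),
$$
E\Big\|G_n(a)-\frac1{\sqrt n}\sum_{t=m+1}^nZ_t\mu_{nt}\Big\|^2\le CE|\mu_{n1}|\to0.
$$
By (A.1) and dominated convergence, $E|\sqrt n\,\mu_{n1}-fX_1'a|\to0$. Stationarity and the ergodic theorem now give
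$$
G_n(a)=\frac fn\sum_{t=m+1}^nZ_tX_t'a+o_p(1)=Aa+o_p(1).\tag{A.7}
$$

Fix $\epsilon>0$. Round the entries of $a_n-\epsilon\mathbf 1$ down, and those of $a_n+\epsilon\mathbf 1$ up, to multiples of $\epsilon$, and call the results $a_n^-$ and $a_n^+$. Since $X_t\ge0$ and $\mathbf 1'X_t\ge1/\overline w$,
$$
X_t'a_n^-+\epsilon/\overline w\le X_t'a_n\le X_t'a_n^+-\epsilon/\overline w.
$$
So, with probability tending to one, $X_t'a_n^-\le\sqrt n\,\xi_{nt}\le X_t'a_n^+$ for all $m<t\le n$. As $I_t$ is nondecreasing and $Z_t\ge0$, on this event
$$
G_n(a_n^-)\le\frac1{\sqrt n}\sum_{t=m+1}^nZ_tI_t(\xi_{nt})\le G_n(a_n^+).
$$
The vectors $a_n^\pm$ are tight and lattice-valued, so they lie in a fixed finite set with probability arbitrarily close to one. Hence (A.7) gives $G_n(a_n^\pm)=Aa_n^\pm+o_p(1)$. Since $\|a_n^\pm-a_n\|\le C\epsilon$ and $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 2.* Let $\xi_{nt}=(b\theta_0+n^{-1/2}u_n)'\widetilde z_t/h_t-b$. Then
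$$
\psi_\tau\{y_t-(\theta_{\tau0}+n^{-1/2}u_n)'\widetilde z_t\}=\psi_\tau(e_t-\xi_{nt})=\psi_t-I_t(\xi_{nt}).
$$
By (A.3), (A.4) and $\theta_0'Z_t=1$, uniformly in $m<t\le n$,
$$
\sqrt n\,\xi_{nt}=Z_t'u_n+b\,g_t'v_n+o_p(1).\tag{A.8}
$$
By (3.1), the first $m$ terms contribute $O(m/\sqrt n)=o(1)$ to both $S_n(u_n)$ and $T_n$. Thus, with all sums taken over $m<t\le n$,
$$
S_n(u_n)=\frac1{\sqrt n}\sum\widetilde Z_t\psi_t-\frac1{\sqrt n}\sum Z_tI_t(\xi_{nt})-\frac1{\sqrt n}\sum(\widetilde Z_t-Z_t)I_t(\xi_{nt})+o(1).
$$

By (A.5), the first of the three normalized sums equals
$$
T_n+\Big\{\frac1n\sum\psi_t(D_t-Z_td_t')\Big\}v_n+o_p(1).
$$
The summands in braces are integrable with mean zero, so this is $T_n+o_p(1)$ by the ergodic theorem.

By (A.8) and Lemma A.3 with $a_n=(u_n',bv_n')'$, the second equals $f(\Omega_2u_n+b\Gamma_2v_n)+o_p(1)$.

For the third, (A.3), (A.5) and (A.8) show that $\max_t\|\widetilde Z_t-Z_t\|$ and $\max_t|\xi_{nt}|$ are both $o_p(n^{-1/4})$. So, with probability tending to one, only indices with $|e_t|<n^{-1/4}$ contribute. By (A.1), their expected number is $O(n^{3/4})$. The third sum is therefore $n^{-1/2}\,o_p(n^{-1/4})\,O_p(n^{3/4})=o_p(1)$. ∎

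*Proof of Corollary 1.* Let $\bar u_n=\Omega_2^{-1}(T_n/f-b\Gamma_2v_n)$, which is $O_p(1)$ because $E\|T_n\|^2\le C$. Put
$$
R_n=\widehat u_n-\bar u_n,\qquad\delta_n=\frac{R_n}{2+\|R_n\|},\qquad u_n=\bar u_n+\delta_n.
$$
Then $\|\delta_n\|<1$, so $u_n=O_p(1)$. Moreover, $\widehat u_n-u_n=(1+\|R_n\|)\delta_n$. By (3.2) and Theorem 2,
$$
0\le\delta_n'S_n(u_n)=-f\,\delta_n'\Omega_2\delta_n+o_p(1).
$$
Hence $\delta_n=o_p(1)$, and so $\|R_n\|=2\|\delta_n\|/(1-\|\delta_n\|)=o_p(1)$. ∎

*Proof of Theorem 1.* Differentiating (A.2) gives $h_td_t=\sum_{k\ge0}(\sum_j\beta_{0j}B^j)^kz_t$. If $a'\Omega_2a=0$, then $a'z_t=0$ almost surely for every $t$. It follows that $a'd_t=0$, so $a'Ja=0$ and $a=0$. Thus $\Omega_2$ is positive definite, and Corollary 1 and (2.4) yield
$$
\sqrt n(\widehat\theta_{\tau n}-\theta_{\tau0})=\frac{\Omega_2^{-1}}{\sqrt n}\sum_{t=1}^n\Big\{\frac{\psi_t}{f}Z_t-b(\eta_t^2-1)\Gamma_2J^{-1}d_t\Big\}+o_p(1).
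$$
The summands are stationary, ergodic, square-integrable martingale differences. Their normalized sum is therefore asymptotically normal, with the covariance matrix of one summand (Billingsley, 1961). Now $\eta_t$ is independent of $(Z_t,d_t)$, and
$$
E\psi_t^2=\tau-\tau^2,\qquad E[\psi_t(\eta_t^2-1)]=-\kappa_1,\qquad E(\eta_t^2-1)^2=\kappa_2.
$$
Hence that covariance matrix is the bracketed matrix in $\Sigma_1$. ∎

*Verification of (2.4) for the initial value $\lambda_n$.* Let $h_t(\theta;\lambda)$ be the volatility computed with all presample values equal to $\lambda\ge0$. Put
$$
\ell_t(\theta;\lambda)=x_t^2/h_t(\theta;\lambda)+\log h_t(\theta;\lambda),\qquad L_n(\theta;\lambda)=\frac1n\sum_{t=1}^n\ell_t(\theta;\lambda).
$$
For $L_n=L_n(\cdot\,;x_1^2)$, Francq and Zakoïan (2004, proofs of Theorems 2.1 and 2.2) establish the following under Assumption 1:

1. for each $\epsilon>0$ there is $\epsilon'>0$ such that $\inf_{\theta\in\Theta,\,\|\theta-\theta_0\|\ge\epsilon}L_n(\theta)>L_n(\theta_0)+\epsilon'$ with probability tending to one;
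2. $\sqrt n\,\partial L_n(\theta_0)/\partial\theta=-n^{-1/2}\sum_{t=1}^n(\eta_t^2-1)d_t+o_p(1)$;
3. $\partial^2L_n(\theta_n)/\partial\theta\partial\theta'=J+o_p(1)$ whenever $\theta_n=\theta_0+o_p(1)$.

By the mean value theorem, these properties give (2.4) for any minimizer. They are preserved if $L_n$ and its first two derivatives are changed by $o_p(n^{-1/2})$ uniformly on $\Theta$. We show that replacing $x_1^2$ by $\lambda_n$ is such a change.

Write $h_t(\theta;\lambda)=U_t(\theta)+\lambda V_t(\theta)$. Here $U_t$ and $V_t$ are polynomials of degree at most $t$ with nonnegative coefficients, and on $\Theta$ they satisfy $U_t\ge\underline w$ and $V_t\le Cr^t$. Any such polynomial $P$ obeys $|\partial^kP|\le(t/\underline w)^kP$ on $\Theta$, where $\partial^k$ is a partial derivative of order $k$ in $\theta$. Hence, for $k\le2$,
$$
\Big|\partial^k\frac{\partial\ell_t}{\partial\lambda}\Big|=\Big|\partial^k\Big\{\frac{V_t}{U_t+\lambda V_t}\Big(1-\frac{x_t^2}{U_t+\lambda V_t}\Big)\Big\}\Big|\le Ct^2(1+x_t^2)\frac{V_t}{U_t+\lambda V_t}.
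$$
Integrating in $\lambda$ and using $\log(1+x)\le Cx^{s/4}$, we obtain
$$
\sup_\Theta|\partial^kL_n(\theta;\lambda)-\partial^kL_n(\theta;0)|\le\frac{C\lambda^{s/4}}n\sum_{t=1}^\infty t^2(1+x_t^2)r^{ts/4}.
$$
The series is almost surely finite by (2.3). The bound is therefore $O_p(n^{-3/4})$ for both $\lambda=x_1^2$ and $\lambda=\lambda_n$, as required. ∎

## References

Berkes, I. and Horváth, L. (2003). Limit results for the empirical process of squared residuals in GARCH models. *Stochastic Processes and their Applications* 105, 271–298.

Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli* 9, 201–227.

Beutner, E., Heinemann, A. and Smeekes, S. (2024). A residual bootstrap for conditional Value-at-Risk. *Journal of Econometrics* 238; arXiv:1808.09125.

Bhattacharya, J. (2020). Quantile regression with generated dependent variable and covariates. arXiv:2012.13614.

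Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* 12, 788–792.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics* 31, 307–327.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Jurečková, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. *Annals of Statistics* 5, 464–472.

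Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Koenker, R. and Zhao, Q. (1996). Conditional quantile estimation and inference for ARCH models. *Econometric Theory* 12, 793–813.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics* 15, 112–133.

Kulperger, R. and Yu, H. (2005). High moment partial sum processes of residuals in GARCH models and their applications. *Annals of Statistics* 33, 2395–2422.

Noh, J. and Lee, S. (2016). Quantile regression for location-scale time series models with conditional heteroscedasticity. *Scandinavian Journal of Statistics* 43, 700–720.

van de Geer, S. (2002). M-estimation using penalties or sieves. *Journal of Statistical Planning and Inference* 108, 55–69.

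Wang, G., Zhu, K., Li, G. and Li, W. K. (2022). Hybrid quantile estimation for asymmetric power GARCH models. *Journal of Econometrics* 227, 264–284.

Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2016). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. arXiv:1610.07453. Revised version in *Journal of the Royal Statistical Society, Series B* 80 (2018), 975–993. Citations in the text refer to the 2016 version.
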